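# Quantum Minimum Description Length and the Limits of the Logarithmic Work Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal work of a classical information engine with $N$ independent particles and $M$ controls is the minimax regret of its family of equilibrium states, about $\frac M2\ln N$ in units of $k_{\rm B}T$. We ask how far this identity, and the logarithm, extend to finite-dimensional quantum systems. Our cycles consist of a preparation, a measurement that does not lower the entropy of the average state, a quench and a quasistatic return. We prove that their optimal work equals the minimax regret of quantum variable-length coding, for arbitrary non-commuting controls. The work is at most logarithmic in the size of the system if the controls are bounded fields conjugate to extensive observables, if the system is a classical lattice with uniform local controls, or if the particles do not interact. Outside these classes the law can fail. We construct a translation-invariant nearest-neighbour ring of $N$ sites with $d\ge7$ levels each, in which control of two energy levels yields work approaching at least $(N-2)\ln(d-5)$ as the interaction becomes strong. Any classical interaction allows at most $2\ln(N+1)$. At fixed particle numbers, one field acting on one spin $1/2$ suffices. The interaction is finely tuned and must be exponentially strong in $N$; in the one-field engine the exponent is the smallest possible.

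## 1 Introduction and statement of the main results

Szilárd's engine turns one bit of information into $k_{\rm B}T\ln2$ of work [1, 2]. A demon with unrestricted control can convert all the information it acquires, in both classical and quantum systems [3, 4]. A demon that can only turn a few knobs is subject to stronger constraints than the second law [5, 6, 7].

Touzo, Marsili, Merhav and Roldán [8] found the exact constraint for a classical ideal gas with $M$ controls. The best average work per cycle is the minimax regret $\mathcal R^\star$ of the Minimum Description Length (MDL) principle [9]. It grows as $\frac M2\ln N$, which is asymptotically half the entropy of the measurement. They proposed bosonic systems as a further direction.

Merhav has since obtained a related identity for classical autonomous engines [10]. On the quantum side there are studies of particular Szilárd engines [11, 12], of universal compression of independent copies [13], and of work extraction from unknown states by general thermal operations [14]. These leave two questions open. What replaces the MDL identity when the controls do not commute? And is it a general law that a few uniform controls yield only logarithmic work?

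We answer both for the quantum version of the cycle of [8], defined in Section 2.1. Hilbert spaces are finite-dimensional, $k_{\rm B}T=1$, and $\rho_\theta$ is the Gibbs state at control setting $\theta\in\Theta\subseteq\mathbb R^M$.

Our first result (Theorem 1) is that, over measurements that do not lower the entropy of the average state,

$$
\sup\,\langle W_{\rm ext}\rangle=\mathcal R^\star\equiv\min\big\{\ln{\rm Tr}\,e^{X}\;:\;X\ge\ln\rho_\theta\ \text{ for all }\theta\in\Theta\big\}.\tag{1}
$$

The right-hand side is the minimax regret of quantum variable-length codes. Its minimiser defines a quantum normalised maximum likelihood (NML) state.

Our second result (Theorem 2) identifies three classes in which $\mathcal R^\star$ is at most logarithmic: (i) systems with bounded fields and extensive observables, (ii) classical lattices with uniform local controls, and (iii) ideal gases of distinguishable particles, bosons or fermions. Case (i) follows from an inequality that holds for every system. If each control can change energy differences by at most $K$, then

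$$
\mathcal R^\star\le M\ln\big(1+\sqrt K\big)+M.\tag{2}
$$

Our main result (Theorem 3) is that interacting quantum systems can escape the logarithm. We keep the controls of the Szilárd engine, namely single-site energy levels. We add a fixed nearest-neighbour interaction of strength $g$ on a ring of $N$ sites with $d\ge7$ levels. With two controlled levels,

$$
\liminf_{g\to\infty}\mathcal R^\star\ge(N-2)\ln(d-5).\tag{3}
$$

For large $d$ and $N$ this is nearly the whole entropy $N\ln d$ of the ring. At fixed particle numbers, one control coupled to a two-valued observable is enough, and for $g\ge1$

$$
\mathcal R^\star=\min\big\{(N-2)\ln(d-5),\ \tfrac12\ln g\big\}+O(\ln N).\tag{4}
$$

A classical engine with such a control never exceeds $\ln2$. The quantum engine follows the bound (2), up to $O(\ln N)$, until it has used up its entropy.

Several ingredients have a history. The quantity in (1) is a log-Euclidean divergence radius of infinite order, and its variational form belongs to the family studied by Mosonyi and Ogawa [15]. The proof of (2) adapts the approximation of convex bodies due to Dudley and to Bronshtein and Ivanov [16]. The ring uses a Feynman–Kitaev propagation term [17], with non-unitary transfer matrices as in quantum 2-SAT [18]. The idea that a ground state can display the digits of a coupling constant comes from work on undecidability and universal Hamiltonians [19, 20]. Extensive work needs a quantitative form of that idea, which we provide: all but two sites hold a digit, the control is an on-site field, and the energy resolution has the optimal exponent.

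Section 2 derives (1) and evaluates it for quantum Szilárd engines. Section 3 establishes the logarithmic bounds and constructs the ring. Section 4 discusses consequences and limitations. Two proofs are given in the appendices.

## 2 Minimum description length and work extraction in quantum engines

### 2.1 Definition of the cycle and notation

The Hamiltonian and the equilibrium state are

$$
H_\theta=H_0-\sum_{a=1}^M\theta_a\Phi_a,\qquad \rho_\theta=e^{-H_\theta}/Z_\theta,\qquad\theta\in\Theta .
$$

The Hermitian operators $H_0,\Phi_1,\dots,\Phi_M$ need not commute. We write $F_\theta=-\ln Z_\theta$, and use $S$ for the von Neumann entropy and $D$ for the relative entropy. One cycle has five stages.

- **A)** The system is in equilibrium at a setting $\theta_0$.
- **B)** It is driven reversibly to a state $\sigma$, at a work cost $D(\sigma\|\rho_{\theta_0})$. As in [8], this preparation is unrestricted and is the same in every cycle.
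- **C)** A measurement gives outcome $m$ with probability $p_m$ and leaves the state $\sigma_m$. The energy it injects is charged as work.
- **D)** The demon switches the controls suddenly to a setting $\theta_m\in\Theta$.
- **E)** The system equilibrates, and the controls return quasistatically to $\theta_0$.

Put $\bar\sigma=\sum_mp_m\sigma_m$. We call the measurement *admissible* if $S(\bar\sigma)\ge S(\sigma)$. Classical measurements, projective measurements and all instruments with a unital average channel are admissible. Without such a condition the apparatus could reset the system itself, and the restriction on the controls would be bypassed.

### 2.2 Work extraction

The mean work costs of stages B to E are, in order,

$$
{\rm Tr}\,\sigma H_{\theta_0}-S(\sigma)-F_{\theta_0},\qquad {\rm Tr}(\bar\sigma-\sigma)H_{\theta_0},
$$

$$
\sum_mp_m{\rm Tr}\,\sigma_m(H_{\theta_m}-H_{\theta_0}),\qquad \sum_mp_m(F_{\theta_0}-F_{\theta_m}).
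$$

Adding them and changing sign gives

$$
\langle W_{\rm ext}\rangle=S(\sigma)+\sum_mp_m{\rm Tr}\,\sigma_m\ln\rho_{\theta_m}.\tag{5}
$$

**Theorem 1.** *Let $\Theta$ be any non-empty set of settings.*

*(i) The supremum of (5) over cycles with admissible measurements is $\mathcal R^\star$. The minimiser $X^\star$ in (1) exists and is unique.*

*(ii) If $\Theta$ is compact, the supremum is attained by preparing $\sigma^\star=e^{X^\star-\mathcal R^\star}$ and making a measurement with $\bar\sigma=\sigma^\star$.*

*(iii) For $k$ copies of the engine, with separate controls, a joint preparation and one joint projective measurement, the optimal work is $k\mathcal R^\star-o(k)$ as $k\to\infty$.*

*Proof.* Suppose $X\ge\ln\rho_\theta$ for all $\theta$. By (5) and admissibility,

$$
\langle W_{\rm ext}\rangle\le S(\bar\sigma)+{\rm Tr}\,\bar\sigma X=\ln{\rm Tr}\,e^X-D\big(\bar\sigma\,\big\|\,e^X/{\rm Tr}\,e^X\big).\tag{6}
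$$

This proves the upper bound.

Now let $\Theta$ be compact. Consider the convex hull of the pairs $\big(|\psi\rangle\langle\psi|,\ \langle\psi|\ln\rho_\theta|\psi\rangle\big)$, where $\psi$ is a unit vector and $\theta\in\Theta$. It is compact. Let $(\sigma,\ell)$ maximise $S(\sigma)+\ell$ on it, with value $w$. By Carathéodory's theorem there is a finite ensemble with

$$
\sigma=\sum_mp_m|\psi_m\rangle\langle\psi_m|,\qquad \ell=\sum_mp_m\langle\psi_m|\ln\rho_{\theta_m}|\psi_m\rangle .\tag{7}
$$

The state $\sigma$ is invertible. Otherwise, mixing in a vector of its kernel with small weight $t$ would raise $S+\ell$ by $t\ln(1/t)-O(t)>0$.

We may therefore differentiate $S+\ell$ in the direction of any pair $(\psi,\theta)$. Maximality gives

$$
\langle\psi|\ln\rho_\theta-\ln\sigma|\psi\rangle-w\le0 .
$$

Hence $X=\ln\sigma+w$ is feasible in (1), and $\ln{\rm Tr}\,e^X=w$.

The Kraus operators $E_m=\sqrt{p_m}\,|\psi_m\rangle\langle\psi_m|\,\sigma^{-1/2}$ satisfy $\sum_mE_m^\dagger E_m=1$ and $E_m\sigma E_m^\dagger=p_m|\psi_m\rangle\langle\psi_m|$. They define a measurement with $\bar\sigma=\sigma$, whose work is $w$ by (5). Together with (6), this shows that $w=\mathcal R^\star$ and that both extrema are attained.

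For general $\Theta$, take increasing finite subsets with dense union, all containing a fixed setting $\theta_0$. Their minimisers $X_j$ obey $\ln\rho_{\theta_0}\le X_j\le\ln\dim$, because $X=0$ is always feasible. Any limit point $X$ is feasible for $\Theta$, and $\ln{\rm Tr}\,e^X$ is a limit of achievable values of the work. This proves (1).

By (6), along a maximising sequence of cycles $\bar\sigma$ converges to $e^{X-\mathcal R^\star}$ for every minimiser $X$. The minimiser is therefore unique, which completes (i) and (ii). Part (iii) is proved in Appendix A. ∎

### 2.3 Relation to universal quantum coding

A quantum variable-length code has a length observable $L$ that satisfies the Kraft inequality ${\rm Tr}\,e^{-L}\le1$ [21]. As is usual in MDL, we measure lengths in nats and ignore rounding. The code adapted to $\rho_\theta$ has $L_\theta=-\ln\rho_\theta$. On an individual message $\psi$, the regret of $L$ is

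$$
\langle\psi|L|\psi\rangle-\inf_\theta\langle\psi|L_\theta|\psi\rangle .
$$

The regret is at most $R$ for all $\psi$ exactly when $X=R-L$ is feasible in (1). The Kraft inequality then reads $\ln{\rm Tr}\,e^X\le R$. Thus $\mathcal R^\star$ is the minimax regret, and $-\ln\sigma^\star$ is the optimal code.

If all $\rho_\theta$ are diagonal, with entries $P(s|\theta)$, the inequality ${\rm Tr}\,e^X\ge\sum_se^{X_{ss}}$ shows that

$$
\mathcal R^\star=\ln\sum_s\sup_\theta P(s|\theta).\tag{8}
$$

This is the result of [8]. The correspondence is summarised below.

| Quantum engine | Quantum coding |
|---|---|
| state after the measurement | message $\psi$ |
| $H_\theta-F_\theta$ | length observable $L_\theta$ |
| best feedback setting | maximum likelihood estimate |
| optimal preparation $\sigma^\star$ | NML state |
| optimal work | minimax regret $\mathcal R^\star$ |

Two bounds will be used repeatedly. Since the logarithm is operator monotone,

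$$
\rho_\theta\le Y\ \text{ for all }\theta\quad\Longrightarrow\quad\mathcal R^\star\le\ln{\rm Tr}\,Y.\tag{9}
$$

Next, let $\Pi_x$ be mutually orthogonal projectors that commute with every $H_\theta$, and choose a setting $\theta_x$ for each. Prepare $\sigma\propto\sum_x\Pi_x\rho_{\theta_x}$, measure $x$, and apply $\theta_x$. Equation (5) gives

$$
\mathcal R^\star\ge\langle W_{\rm ext}\rangle=\ln\sum_x{\rm Tr}\,\Pi_x\rho_{\theta_x}.\tag{10}
$$

This cycle uses only a projective measurement on a single engine.

### 2.4 Examples: quantum Szilárd engines

Take $N$ distinguishable particles with $q\ge2$ levels, and let the demon control the whole one-particle Hamiltonian, including tunnelling. By uniqueness, $X^\star$ commutes with permutations and with every $U^{\otimes N}$. It is therefore a scalar on each Schur–Weyl block.

The blocks are labelled by partitions $\nu$ of $N$ with at most $q$ parts; call their dimensions $d_\nu$. If $\rho$ has eigenvalues $p_1\ge\dots\ge p_q$, the largest eigenvalue of $\ln\rho^{\otimes N}$ on block $\nu$ is $\sum_i\nu_i\ln p_i$. Maximising over $p$ gives

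$$
\mathcal R^\star=\ln\sum_\nu d_\nu\prod_{i=1}^q(\nu_i/N)^{\nu_i}.
$$

For $N$ bosons there is a single block, and the Gibbs states come arbitrarily close to pure states. Hence $X^\star=0$ and

$$
\mathcal R^\star=\ln\binom{N+q-1}{N}\simeq(q-1)\ln N .
$$

If the demon controls only the $q$ energy levels of the bosons, the work is much smaller:

$$
\mathcal R^\star=(q-1)\ln\ln N+O_q(1).
$$

To see this, apply (8) to $P(\mathbf n|\theta)=e^{\theta\cdot\mathbf n}/Z_\theta$, and label the levels so that $n_q$ is largest. Jensen's inequality over the occupation vectors $\mathbf n'$ with $|n_i'-n_i|\le\lfloor n_i/q\rfloor$ for $i<q$ gives $P\le\prod_{i<q}(2\lfloor n_i/q\rfloor+1)^{-1}$. The choice $\theta_q=0$, $e^{\theta_i}\to n_i/(n_i+1)$ gives $\sup_\theta P\ge\prod_{i<q}[e(n_i+1)]^{-1}$. Both bounds sum over $\mathbf n$ to order $(\ln N)^{q-1}$.

## 3 The logarithmic law and its breakdown

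### 3.1 Three classes of engines that obey the law

The *range* $K_a$ of control $a$ is the width of the interval spanned by its allowed values, multiplied by the spectral width of $\Phi_a$.

**Theorem 2.**

*(i) For every $H_0$ and all controls of finite range,*

$$
\mathcal R^\star\le\sum_{a=1}^M\ln\big(1+\sqrt{K_a}\big)+M .
$$

*In particular, $\mathcal R^\star\le\frac M2\ln N+O(M)$ if the fields are bounded and $\|\Phi_a\|=O(N)$.*

*(ii) If $H_0$ and the $\Phi_a$ all commute, and the vector $\Phi$ takes $\mathcal N$ values, then $\mathcal R^\star\le\ln\mathcal N$ for every $\Theta$. If $\Phi$ is a sum of $N$ classical terms with values in a common set of $v$ vectors, then $\mathcal R^\star\le v\ln(N+1)$.*

*(iii) For $N$ non-interacting distinguishable particles, bosons or fermions in $q\ge2$ one-particle states, with $M\ge1$ one-particle controls, $\mathcal R^\star\le CM\ln(Nq)$ for every $\Theta$. Here $C$ is an absolute constant.*

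*Proof.* (i) Discard the controls of zero range and enlarge $\Theta$ to a box. After shifting and rescaling, with a corresponding change of $H_0$, we may assume that $\Theta=\prod_a[0,\sqrt{K_a}]$ and that the spectrum of $\Phi_a$ lies in $[0,\sqrt{K_a}]$.

For $\mu$ in the same box, let $\hat\theta(\mu)$ maximise $\theta\cdot\mu-\ln Z_\theta$ over $\Theta$. The points $\mu+\hat\theta(\mu)$ are covered by at most $\prod_a(1+\sqrt{K_a})$ cubes of side $2$. In each occupied cube choose one such point $\mu'+\theta'$, with $\theta'=\hat\theta(\mu')$. Let $Y$ be the sum of the chosen states $\rho_{\theta'}$.

Given a unit vector $\psi$, put $\mu=\langle\psi|\Phi|\psi\rangle$ and $\hat\theta=\hat\theta(\mu)$. Let $\mu'+\theta'$ be the chosen point in the cube of $\mu+\hat\theta$. Since $\theta'$ is optimal for $\mu'$, we have $\ln Z_{\hat\theta}-\ln Z_{\theta'}\ge(\hat\theta-\theta')\cdot\mu'$. Therefore

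$$
\max_\theta\langle\psi|\ln\rho_\theta-\ln\rho_{\theta'}|\psi\rangle\le(\hat\theta-\theta')\cdot(\mu-\mu')\le\tfrac14\big|\hat\theta+\mu-\theta'-\mu'\big|^2\le M .
$$

As $\ln\rho_{\theta'}\le\ln Y$, the operator $X=\ln Y+M$ is feasible in (1). The bound follows.

(ii) In (8), group the states $s$ by their value of $\Phi$. Within a group the ratios of probabilities do not depend on $\theta$, so each group contributes at most $1$. In the lattice case, $\Phi$ is determined by the number of times each of the $v$ vectors occurs.

Part (iii) is proved in Appendix B. ∎

### 3.2 A quantum ring that yields extensive work

Fix $d\ge7$ and put $b=d-5$. Each site of a ring of $N\ge3$ sites holds one of the following:

- a *digit* $0,\dots,b-1$;
- a *marker* $\#$;
- a *carrier*, with states $|v,\uparrow\rangle$ and $|v,\downarrow\rangle$, where $v\in\mathbb C^2$.

Digits and markers are called *symbols*. To each symbol we attach a matrix,

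$$
A_s=\begin{pmatrix}1/b&s/b\\0&1\end{pmatrix}\ \text{ for a digit }s,\qquad A_\#=\begin{pmatrix}0&0\\1&2\end{pmatrix}.
$$

Define a linear map $B$ from two neighbouring sites to $\mathbb C^2\otimes\mathbb C^{b+1}$ by

$$
B\,|s\rangle|v,\downarrow\rangle=v\otimes|s\rangle,\qquad B\,|v,\uparrow\rangle|s\rangle=-A_sv\otimes|s\rangle
$$

for every symbol $s$, and by zero on all other basis states. Let $B_i$ be this map on sites $i,i+1$. Let $P_i$ project on the states in which both of these sites hold carriers. Let $\tau_i$ flip the spin of a carrier at site $i$ and annihilate symbols. The Hamiltonian is

$$
H=g\sum_{i=1}^N\big(B_i^\dagger B_i+P_i-\tau_i\big)+\epsilon_\uparrow n_\uparrow+\epsilon_\downarrow n_\downarrow ,\tag{11}
$$

where $n_\uparrow$ and $n_\downarrow$ count the carriers of each spin. The local terms in parentheses do not depend on $N$. The strength $g>0$ is fixed during the cycle, and the controls are the two levels $\epsilon_\uparrow,\epsilon_\downarrow$.

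**Theorem 3.**

*(i) On the full space $(\mathbb C^d)^{\otimes N}$, with both levels freely controlled,*

$$
\liminf_{g\to\infty}\mathcal R^\star\ge(N-2)\ln b .
$$

*(ii) Restrict the ring to one carrier and one marker, and use the single control $\epsilon_\uparrow-\epsilon_\downarrow\in[0,2g]$. There is an absolute constant $C$ such that, for all $g>0$,*

$$
-\ln\Big(b^{-(N-2)}+\frac{CN^3}{\sqrt g}\Big)\le\mathcal R^\star\le\min\Big\{(N-2)\ln b+\ln(4N^2),\ 1+\ln\big(1+\sqrt{2g}\big)\Big\}.
$$

*Both lower bounds are achieved with a projective measurement on a single engine.*

By Theorem 2(ii), replacing the interaction in (11) by any diagonal one limits the work to $2\ln(N+1)$ in case (i) and to $\ln2$ in case (ii).

The carrier circulates around the ring, and its internal state accumulates the number whose digits it passes. Its zero-point energy is lowest when this number matches the applied field. At large $g$, a single field value therefore selects all the digits.

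### 3.3 Proof of Theorem 3

**Sectors.** The Hamiltonian conserves the number of carriers and the cyclic order of the symbols. For $x\in\{0,\dots,b-1\}^{N-2}$, let $\Pi_x$ project on the states with one carrier and one marker whose digits, read to the right from the marker, spell $x$. These projectors commute with $H$, so (10) applies.

A product of digit matrices has the form

$$
A_{x_k}\cdots A_{x_1}=\begin{pmatrix}b^{-k}&u\\0&1\end{pmatrix},\qquad u=\sum_{i=1}^kx_ib^{\,i-k-1}\in[0,1).\tag{12}
$$

Its norm is at most $2$. Multiplying it by $A_\#$ gives a matrix of rank one and trace $2+u$. For $k=N-2$, call this trace $f(x)$. The numbers $f(x)$ are distinct points of $[2,3)$, on a grid of spacing $b^{-(N-2)}$.

Put $n=N-1$ and $\lambda_x=f(x)^{1/n}\in(1,2)$. For $\lambda>0$ define

$$
Q_\lambda=\sum_i\big(B_i^\dagger B_i+P_i-\tau_i\big)+\lambda n_\uparrow+\lambda^{-1}n_\downarrow .
$$

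The on-site terms act on a carrier's spin as $|\gamma\rangle\langle\gamma|$, with $|\gamma\rangle=\lambda^{1/2}|{\uparrow}\rangle-\lambda^{-1/2}|{\downarrow}\rangle$. So $Q_\lambda$ is a sum of positive semidefinite terms.

Move the carrier to the right by exchanging it with successive symbols $s_1,s_2,\dots$. After $n$ moves the configuration has been translated by one site. The $Nn$ configurations of a sector thus form a single cycle, along which $s_j$ has period $n$. Let $\psi_j,\chi_j\in\mathbb C^2$ be the spin-up and spin-down amplitudes in configuration $j$. Then

$$
\langle Q_\lambda\rangle=\sum_j\big|\chi_j-A_{s_j}\psi_{j-1}\big|^2+\lambda^{-1}\sum_j\big|\lambda\psi_j-\chi_j\big|^2 .\tag{13}
$$

**A zero mode in sector $x$.** Take $\lambda=\lambda_x$. Start just after the marker with $\psi_0=(0,1)^{\mathsf T}$, and set $\psi_j=\lambda^{-1}A_{s_j}\psi_{j-1}$ and $\chi_j=\lambda\psi_j$. By (12), $\psi_n=\lambda^{-n}f(x)\psi_0=\psi_0$. The sequence therefore closes, and (13) vanishes.

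**A gap in every other sector.** We claim that every unit vector of sector $y$ satisfies

$$
\langle Q_{\lambda_x}\rangle\ge c\,\big(f(x)-f(y)\big)^2/N^2,\tag{14}
$$

with an absolute constant $c>0$.

Write $\lambda=\lambda_x$ and $E=\langle Q_\lambda\rangle$. Define $(\mathcal A\psi)_j=A_{s_j}\psi_{j-1}$ and $r=\lambda\psi-\mathcal A\psi$. Since $\lambda<2$, Eq. (13) gives

$$
\|r\|\le\sqrt{3E},\qquad 1\le\|\psi\|+\|\chi\|\le3\|\psi\|+\sqrt{2E}.\tag{15}
$$

A product of at most $2n$ consecutive matrices $A_{s_j}$ contains at most two markers and three runs of digits. Hence $\|\mathcal A^k\|\le40$ for $k\le2n$. Also $\lambda^k\le9$ in this range, so

$$
\|\lambda^k\psi-\mathcal A^k\psi\|=\Big\|\sum_{i=0}^{k-1}\lambda^{k-1-i}\mathcal A^ir\Big\|\le360\,k\,\|r\|.\tag{16}
$$

Every product $\Lambda$ of $n$ consecutive matrices has rank one and trace $f(y)$, so $\Lambda^2=f(y)\Lambda$. It follows that $\mathcal A^{2n}=f(y)V\mathcal A^n$, where $V$ is the unitary shift by $n$ steps along the cycle. Using (16) with $k=n$ and $k=2n$,

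$$
\lambda^n\,|\lambda^n-f(y)|\,\|\psi\|\le\big\|\lambda^{2n}\psi-f(y)\lambda^nV\psi\big\|\le1800\,n\,\|r\| .
$$

Multiply the second inequality in (15) by $|f(x)-f(y)|\le1$, and recall that $\lambda^n=f(x)$. We obtain $|f(x)-f(y)|=O(N\sqrt E)$, which is (14).

**Part (ii).** Here $n_\uparrow+n_\downarrow=1$. The setting $\epsilon_\uparrow-\epsilon_\downarrow=g(\lambda_x-\lambda_x^{-1})$ lies in $[0,2g]$ and makes $H$ equal to $gQ_{\lambda_x}$ plus a constant. Call this setting $\theta_x$.

Sector $x$ contributes at least $1$ to ${\rm Tr}\,e^{-gQ_{\lambda_x}}$. Each sector has dimension $4Nn$. By (14), the other sectors together contribute at most

$$
4N^2\sum_{j\in\mathbb Z\setminus\{0\}}\exp\Big(-\frac{c\,g\,j^2}{N^2b^{2(N-2)}}\Big)\le\frac{CN^3b^{N-2}}{\sqrt g}.
$$

Thus ${\rm Tr}\,\Pi_x\rho_{\theta_x}\ge(1+CN^3b^{N-2}/\sqrt g)^{-1}$ for all $b^{N-2}$ words $x$. Equation (10) gives the lower bound. The upper bounds are $\mathcal R^\star\le\ln\dim$ and Theorem 2(i) with $K=2g$.

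**Part (i).** We find the kernel of $Q_{\lambda_x}$ on the full space. A kernel vector is annihilated by each positive term separately. There are three cases.

1. *No carrier.* Every such state is in the kernel.

2. *At least two carriers.* The terms $P_i$ force the amplitudes to vanish whenever two carriers are adjacent. If a carrier has a symbol on its left, the other terms express the amplitudes linearly through those in which this carrier has moved one step left. Moving it left until it meets another carrier shows that all amplitudes vanish.

3. *One carrier.* A kernel vector obeys $\chi_j=\lambda_x\psi_j=A_{s_j}\psi_{j-1}$, and every configuration recurs after $Nn$ moves. If the vector is non-zero, $f(x)^N$ is therefore an eigenvalue of $\Lambda^N$, where $\Lambda$ is the product of the $n$ symbol matrices. With no marker, $\Lambda$ has eigenvalues $1$ and $b^{-n}$. With $k\ge1$ markers, (12) shows that its eigenvalues are $0$ and a product of $k$ numbers from $[2,3)$. Since $f(x)\in[2,3)$, there must be exactly one marker, and the digits must spell $x$.

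Let $\Delta$ be the least positive eigenvalue of $Q_{\lambda_x}$, and fix $0<\eta<\Delta/N$. Choose $\epsilon_\uparrow=g(\lambda_x-\eta)$ and $\epsilon_\downarrow=g(\lambda_x^{-1}-\eta)$, so that

$$
H=g\big[Q_{\lambda_x}-\eta(n_\uparrow+n_\downarrow)\big].
$$

The two terms commute. Zero modes in sector $x$ have energy $-g\eta$, and all other eigenstates have non-negative energy. Hence the Gibbs probability of sector $x$ tends to $1$ as $g\to\infty$. This holds for each of the $b^{N-2}$ words, and (10) completes the proof. ∎

## 4 Discussion

### 4.1 The efficiency need not be one half

The measurement in Theorem 3(ii) has $b^{N-2}$ outcomes, so its entropy is at most $(N-2)\ln b$. For $g\gg N^6b^{2N}$, the work falls short of this value by $o(1)$. A single control then converts asymptotically all of an extensive measurement record into work.

If $g$ is used as a second control, the preparation can be omitted. Start in equilibrium at $H=0$ and read $x$. Hold the digits fixed, as Szilárd's wall holds the particle, and move quasistatically to $(g,\theta_x)$. Then release the digits and return. The work is $\ln\big(b^{N-2}\,{\rm Tr}\,\Pi_x\rho_{\theta_x}\big)$, which obeys the same lower bound.

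### 4.2 What criticality can and cannot do

Reference [8] stresses that the optimal preparation is a critical state. One might hope to gain more by making the working substance itself critical. Theorem 2(i) excludes this at leading order. With bounded fields and extensive observables, no thermal or quantum phase transition raises the coefficient $M/2$.

The same theorem shows that work $W$ from one control requires $\sqrt K\ge e^{W-1}-1$. An exponentially large energy scale is therefore necessary for extensive work, and the ring needs only $g=O(N^6e^{2W})$ for $W\le(N-2)\ln b-1$.

### 4.3 Universal coding of quantum chains

Classical translation-invariant nearest-neighbour Gibbs distributions have a code with regret $O(\ln N)$, uniformly in the couplings, by Theorem 2(ii). Their quantum counterparts with $d\ge7$ do not even admit sublinear worst-case *mean* redundancy.

Indeed, for any coding state $\omega$, some word $x$ has ${\rm Tr}\,\Pi_x\omega\le b^{-(N-2)}$. Apply the data-processing inequality to the measurement of $\Pi_x$ in the states constructed for Theorem 3(i). This gives

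$$
\inf_\omega\ \sup_{g,\epsilon_\uparrow,\epsilon_\downarrow}D(\rho\|\omega)\ge(N-2)\ln(d-5)
$$

for a family with only three parameters.

### 4.4 Limitations and open questions

As in [8], we assume complete equilibration and make no claim about the duration of a cycle. Theorem 1 concerns feedback by a quench, and does not cover arbitrary coherent driving. On a single copy, its optimal measurement need not be projective.

The ring is finely tuned and needs exponentially precise fields, so it establishes a limit of principle. We do not know whether extensive work is possible for $d<7$, or for interactions that are not finely tuned.

## Appendix A. Projective measurements on many copies

The sum of $k$ copies of $X^\star$ is feasible for the composite engine, so its work is at most $k\mathcal R^\star$. For the converse we use the random coding argument for pure states [22]. We may assume $\dim\ge2$.

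Fix a finite ensemble as in (7), with $\sigma$ invertible and $S(\sigma)+\ell$ close to $\mathcal R^\star$. Choose $0<r<r'<S(\sigma)$. Draw $J=\lceil e^{kr}\rceil$ product vectors $\Psi_j=\psi_{m_1}\otimes\dots\otimes\psi_{m_k}$, with independent letters of law $p$. Let $G$ be their Gram matrix.

Let $P$ project on the eigenspaces of $\sigma^{\otimes k}$ with eigenvalue at most $e^{-kr'}$. By the law of large numbers, ${\rm Tr}\,P\sigma^{\otimes k}\to1$. The Gram matrix $\tilde G\le G$ of the vectors $P\Psi_j$ therefore satisfies

$$
J^{-1}\,\mathbb E\,{\rm Tr}\,\tilde G\to1,\qquad J^{-1}\,\mathbb E\,{\rm Tr}\,\tilde G^2\le1+Je^{-kr'}\to1 .
$$

Since $\sqrt t\ge(3t-t^2)/2$ for $t\ge0$, it follows that $J^{-1}\,\mathbb E\,{\rm Tr}\sqrt G\ge1-o(1)$.

For large $k$, $J$ is at most the dimension of the composite system. The polar decomposition of the matrix with columns $\Psi_j$ then gives orthonormal vectors $\xi_j$ with $\langle\xi_j|\Psi_j\rangle=(\sqrt G)_{jj}$. The expected average of $\|\xi_j-\Psi_j\|^2$ thus tends to zero.

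Prepare the uniform mixture of the $\xi_j$, and measure in a basis containing them. On outcome $j$, apply the settings $\theta_{m_1},\dots,\theta_{m_k}$ of $\Psi_j$. The logarithm of the corresponding Gibbs state has norm $O(k)$. By (5), the work averaged over the random code is $k(r+\ell)-o(k)$, so some code does at least as well. Letting $r\to S(\sigma)$ and $S(\sigma)+\ell\to\mathcal R^\star$ proves Theorem 1(iii). ∎

## Appendix B. Ideal gases with unbounded controls

We may take $\Theta=\mathbb R^M$. Let $h(\theta)$ be the one-particle Hamiltonian, with eigenvalues $e_1\le\dots\le e_q$ and characteristic polynomial $p$. Adding a fixed perturbation of norm $\varepsilon$ to $h$ changes $\mathcal R^\star$ by at most $2N\varepsilon$. We may therefore assume that $h(0)$ has simple spectrum. Wherever the spectrum is simple, the eigenprojectors are

$$
P_j={\rm adj}(e_j-h)/p'(e_j).
$$

**A partition of the control space.** Put $\delta=1/(2Nq^2)$ and $\kappa=N\ln q$. Let $\phi$ range over the $2q^2$ real and imaginary parts of matrix entries. Choose a set of $O(\kappa/\delta)$ thresholds $t$ that meets every interval of length $\delta$ in $[-1,\kappa+1]$. Choose it to avoid the values of $\phi(P_j)$ and $e_i-e_j$ at $\theta=0$. Define

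$$
\Omega(\theta)={\rm disc}(p)\prod_t\Big[\prod_{i,j}(e_i-e_j-t)\prod_{j,\phi}\Big(\phi\big({\rm adj}(e_j-h)\big)-t\,p'(e_j)\Big)\Big].
$$

This expression is symmetric in the eigenvalues, so it is a real polynomial in $\theta$. Its degree is $(Nq)^{O(1)}$, and $\Omega(0)\ne0$.

Warren's theorem [23] states that the set where a non-constant real polynomial of degree $k$ in $M$ variables is non-zero has at most $6(2k)^M$ connected components. So $\{\Omega\ne0\}$ is dense and has $(Nq)^{O(M)}$ components. Within a component no threshold is crossed. Hence every $\phi(P_j)$, and every capped gap $\min(e_{j+1}-e_j,\kappa)$, varies there by at most $\delta$.

**One dominating operator per component.** For all three statistics, the excitation energy of an $N$-particle eigenstate is $\sum_j(e_{j+1}-e_j)m_j$. Here the integer $m_j\in[0,N]$ is the number of particles above level $j$, in excess of its value in the ground state.

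Let $\tilde\rho_\theta$ be the Gibbs state obtained by capping the gaps at $\kappa$. Measure energies from the ground state, so that the partition function is at least $1$. Capping only increases Boltzmann weights, and each changed weight is at most $e^{-\kappa}=q^{-N}$ afterwards. The partition function therefore at most doubles, and $\rho_\theta\le2\tilde\rho_\theta$.

Fix $\theta'$ in a component, and let $\theta$ lie in the same component. Their capped excitation energies differ by at most $Nq\delta\le1$. Thus

$$
\rho_\theta\le2e^2\,U^{\otimes N}\tilde\rho_{\theta'}U^{\dagger\otimes N},
$$

where $U=1+E$ maps the eigenbasis at $\theta'$ to that at $\theta$. With a suitable choice of phases, its Hilbert–Schmidt distance from the identity obeys

$$
\|E\|_2^2\le\sum_j\|P_j(\theta)-P_j(\theta')\|_2^2\le2q^3\delta^2=\frac1{2N^2q}.
$$

In the order of completely positive maps,

$$
U(\cdot)U^\dagger\le\Big(1+\frac1N\Big){\rm id}+(N+1)E(\cdot)E^\dagger\le\mathcal D\equiv\Big(1+\frac1N\Big){\rm id}+\frac{1}{Nq}\,{\rm Tr}(\cdot)\,1 .
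$$

The first step is the Cauchy–Schwarz inequality. The second holds because the Choi matrix of $E(\cdot)E^\dagger$ has norm $\|E\|_2^2$.

Tensor powers preserve this order. Hence $\rho_\theta\le2e^2\mathcal D^{\otimes N}(\tilde\rho_{\theta'})$ throughout the component. The trace of the right-hand side is $2e^2(1+2/N)^N\le2e^4$. For identical particles, compress this operator to the symmetric or antisymmetric subspace.

By density, the sum $Y$ of these operators over all components dominates every $\rho_\theta$. Since ${\rm Tr}\,Y=(Nq)^{O(M)}$, Eq. (9) proves Theorem 2(iii). ∎
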